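\documentclass[letterpaper,10pt]{article}
\usepackage{parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\Mt}{\widetilde{\mathcal M}}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ts}{T^\star_{\epsilon,\kappa}}

\title{Short Proofs for Query-Based Collaborative Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In query-based collaborative reinforcement learning, a learner supplements offline trajectories by querying state--time pairs at which a collaborator picks the action. \citet{zhang} proved an instance-dependent lower bound on the number of queries needed to find an $\epsilon$-optimal policy, and showed that a local quadratic version of this bound is nearly attainable. We give simpler proofs of both results. For the lower bound, we round the query counts up to a fixed finite grid. Each grid point gives a fixed-sample test against a single alternative, so the law of large numbers replaces the usual minimax and martingale arguments. For the upper bound, we obtain the same guarantees on accuracy, certification limit and query complexity with a pared-down version of their algorithm. Its estimation error is exactly a martingale, and the only concentration inequalities we need are those of Chernoff and Freedman.
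\end{abstract}

\section{Introduction}

An offline dataset may say too little about some actions for a learner to certify any policy as near-optimal. \citet{zhang} study a remedy in which the learner also has restricted access to a simulator. The learner names a state and a stage, a collaborator draws an action from a fixed policy, and the learner sees the outcome.

Their theory has two halves. The first is a lower bound on the number of queries. Its proof builds a mixture of alternative models that is hard for every query allocation at once, using Sion's minimax theorem and Carath\'eodory's theorem, and then applies a law of large numbers for martingale arrays. The second is an elimination algorithm whose cost nearly matches a local quadratic version of the lower bound. Its analysis couples trimmed offline data to independent samples, controls a second-order remainder, and maintains variance envelopes through a historical sample. We ask:

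\emph{How much of this machinery do the two results need?}

\noindent\textbf{Contributions.}
Our theorems carry the same numbers as their counterparts in \citet{zhang}, and our proofs use none of that paper's lemmas.
\begin{itemize}
\item \textbf{The lower bound by rounding.}
No mixture is needed, because the alternative may depend on the allocation the algorithm actually uses. After rounding, the number of possible allocations does not depend on the confidence level, and a union bound over them costs nothing. This proves Theorem~\ref{thm:lower} in about half a page.

\item \textbf{The upper bound from one martingale.}
If data are revealed stage by stage, the error of a plug-in value difference is exactly a martingale, even for offline trajectories. This removes the trimming and the remainder. The local variances are squared Euclidean distances, and one perturbation bound for them replaces the envelopes. The algorithm needs no historical sample, reference policy, empirical margin or infinite-budget program. Theorems~\ref{thm:limit} and~\ref{thm:queries} then follow from the same short comparison lemma.
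\end{itemize}

Theorem~\ref{thm:lower} contains the original statement unchanged. Theorems 6.1--6.3 of \citet{zhang} are guarantees for a particular algorithm. We prove these guarantees for the simpler algorithm of Section~\ref{sec:algorithm} and do not reanalyze the original one. We do not revisit their worst-case comparison or their extensions to an unknown collaborator and a misspecified simulator.

\section{Related Work}

\paragraph{Lower bounds with several correct answers.}
\citet{gk} change measure to a single alternative to obtain the lower bound for $\epsilon$-best-arm identification, assuming two arms or converging sampling proportions. \citet{dk} treat all algorithms by introducing the minimax mixture. That method is followed by \citet{amtk} for episodic MDPs, by \citet{poiani} for infinite answer sets, and by \citet{zhang}. Our proof shows that the single-alternative argument already handles all algorithms once the counts are rounded.

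Its ingredients are classical. Capping a sample count and applying the law of large numbers to the likelihood ratio goes back to \citet{lr}, and drawing all observations in advance is standard \citep[Section~4.6]{ls}. \citet{kth} fix a typical allocation before choosing the alternative in fixed-budget lower bounds. For identification with offline data, see also \citet{agrawal} and \citet{wang}; the latter use a union bound over finitely many fixed alternatives.

\paragraph{Elimination and experimental design.}
Designing samples for the differences between surviving candidates is a standard method in linear bandits \citep{fiez}, and \citet{narang} develop it for tabular MDPs. From \citet{zhang} we keep the design criterion, the offline folds of relative size $1/k^2$, the uniform stabilization queries and the coverage check. We also keep two steps of their analysis: changing the reference policy by the triangle inequality, and bounding the early epochs crudely.

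\paragraph{Plug-in policy evaluation.}
The stagewise martingale and its analysis by Freedman's inequality come from off-policy evaluation \citep{ybw}. We apply them to differences of policies. The square-root form of the Chernoff bound goes back to \citet{okamoto}.

\section{Setup}

\noindent\textbf{Tabular MDPs.}
The MDP $\M$ has $S$ states, $A\ge2$ actions, horizon $H$ and a known initial distribution. A \emph{row} is a triple $x=(h,s,a)$. The set of rows is $\X$, and $X=|\X|=HSA$. The \emph{outcome} $(R,S')$ at row $x$ has law $\nu_x$, under which the reward $R\in[0,1]$ and the next state $S'$ are independent. We write $r_x$ and $v_x$ for the mean and variance of $R$, and $P_x$ for the law of $S'$.

For a policy $\pi$, let $d^\pi_x$ be the probability of visiting $x$, let $V_h^\pi$ be the value function, with $V^\pi_{H+1}=0$, and let $Q^\pi_x=r_x+P_xV^\pi_{h+1}$. The value at the initial distribution is $V^\pi$, and $D(\pi,\pi')=V^\pi-V^{\pi'}$. Let $\Pi_d$ be the class of deterministic policies and fix an optimal $\pi^\star\in\Pi_d$. For a target accuracy $\epsilon\in(0,H]$, put
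\[
\Pi_\eta=\{\pi\in\Pi_d:D(\pi^\star,\pi)\le\eta\},\qquad
\Delta_{\min}=\min_{\pi\in\Pi_d\setminus\{\pi^\star\}}D(\pi^\star,\pi),\qquad
\bar\epsilon=\epsilon\vee\Delta_{\min}.
\]

\noindent\textbf{Offline data and collaborator.}
The learner holds $n_0$ independent trajectories of an unknown policy $\mu$. A query at $(h,s)$ selects the row $x=(h,s,a)$ with probability $c_x=\pi^c_h(a\mid s)$, and returns $a$ with a fresh outcome from $\nu_x$. As in the main theorems of \citet{zhang}, $\pi^c$ is known. Let $\U=\{x:c_x=0\}$ be the set of unsupported rows, and let $p=\min_{x\notin\U}c_x$.

An \emph{allocation} is a nonnegative vector $g=(g_{hs})$. Its size is $|g|=\sum_{h,s}g_{hs}$. For $x=(h,s,a)$ we write $g_x=g_{hs}$, and $gc$ is the vector $(g_xc_x)_x$.

An algorithm is \emph{$(\epsilon,\delta)$-PAC} if, in every MDP, the probability that it stops and returns a policy outside $\Pi_\epsilon$ is at most $\delta$. Its output always lies in $\Pi_d$. We do not require it to stop.

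\section{The Key Quantities}

We state the benchmarks of \citet{zhang}, merging their budget $t$ and proportions $\lambda$ into the allocation $g=t\lambda$.

\noindent\textbf{Information-theoretic lower bound.}
Let $\mathcal A_\epsilon(\bar\pi)$ be the set of MDPs $\Mt$ that differ from $\M$ only in their reward and transition laws, and in which $\bar\pi$ is not $\epsilon$-optimal. For $\kappa\in[0,\infty)$, and with $0\cdot\infty=0$, define
\begin{align*}
\mathcal I(g,\Mt)&=\sum_x(\kappa d_x^\mu+g_xc_x)\,\KL(\nu_x\Vert\widetilde\nu_x),\\
\Ts&=\min_{\bar\pi\in\Pi_\epsilon}\inf\bigl\{|g|:\ \mathcal I(g,\Mt)\ge1\text{ for all }\Mt\in\mathcal A_\epsilon(\bar\pi)\bigr\}.
\end{align*}

\begin{theorem}[Lower bound]\label{thm:lower}
Consider a family of $(\epsilon,\delta)$-PAC algorithms that receive $n_{0,\delta}$ offline trajectories, where $n_{0,\delta}/\log(1/\delta)\to\kappa$, and make $\tau_\delta$ queries. For every $t<\Ts$, we have $\PP_\M(\tau_\delta\le t\log(1/\delta))\to0$ as $\delta\downarrow0$. In particular,
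\[
\liminf_{\delta\downarrow0}\frac{\E_\M[\tau_\delta]}{\log(1/\delta)}\ge\Ts .
\]
\end{theorem}

\noindent\textbf{Local variances as distances.}
For $\pi\in\Pi_d$ and $x=(h,s,a)$, define
\begin{equation}\label{eq:u}
u_x^\pi=\Bigl(\sqrt{v_x},\ \bigl(\sqrt{P_x(s')}\,[V^\pi_{h+1}(s')-P_xV^\pi_{h+1}]\bigr)_{s'}\Bigr)\in\mathbb R^{1+S}.
\end{equation}
Its Euclidean norm satisfies $\|u_x^\pi\|^2\le1+(H-1)^2\le H^2$. Since $R$ and $S'$ are independent, for all real $z,z'$,
\begin{equation}\label{eq:var}
\Var_{\nu_x}\Bigl(z\,[R+V^\pi_{h+1}(S')]-z'\,[R+V^{\pi'}_{h+1}(S')]\Bigr)=\|zu_x^\pi-z'u_x^{\pi'}\|^2 .
\end{equation}
The local variance of \citet{zhang} is the case $z=d_x^\pi$, $z'=d_x^{\pi'}$:
\begin{equation}\label{eq:gamma}
\Gamma_x(\pi,\pi')=\|d_x^\pi u_x^\pi-d_x^{\pi'}u_x^{\pi'}\|^2 .
\end{equation}

\noindent\textbf{Local quadratic benchmarks.}
For $Y\subseteq\X$ and weights $\omega_x\ge0$, let
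\[
F_\eta(Y,\omega)=\min_{\bar\pi\in\Pi_\eta}\ \max_{\pi\in\Pi_d\setminus\{\bar\pi\}}\ \frac{2}{(\eta-D(\pi,\bar\pi))^2}\sum_{x\in Y}\frac{\Gamma_x(\pi,\bar\pi)}{\omega_x}.
\]
Inside the sum, $0/0=0$ and $\Gamma/0=\infty$ for $\Gamma>0$. A comparison with $D(\pi,\bar\pi)=\eta$ has value $\infty$. The local quadratic characteristic time and the certification threshold are
\begin{align*}
T_{\mathrm{LQ},n}&=\inf\{|g|:F_\epsilon(\X,nd^\mu+gc)\le1\},\\
\epsilon^{\lim}(n)&=\inf\bigl(\{\eta\in(0,H]:F_\eta(\U,nd^\mu)\le1\}\cup\{H\}\bigr).
\end{align*}

\section{Algorithm Overview}\label{sec:algorithm}

This section specifies the algorithm completely. The only information passed between epochs is the active class $\widehat\Pi_k$, starting from $\widehat\Pi_1=\Pi_d$. Epoch $k$ uses the parameters
\begin{gather*}
\epsilon_k=H2^{1-k},\qquad n_k=\Bigl\lfloor\frac{n_0}{4k^2}\Bigr\rfloor,\qquad \ell_k=\log\frac{34k^2XS}{\delta},\qquad \beta_k=\ell_k+2\log|\widehat\Pi_k|,\\
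m_k=\Bigl\lceil\frac{2^{12}(H^4S\ell_k+X\beta_k)}{\epsilon_k}\Bigr\rceil,\qquad \gamma_k=\frac{\epsilon_k^2}{2^{12}\beta_k}.
\end{gather*}

\noindent\textbf{Batches.}
A \emph{batch} with integer allocation $b$ consists of the next $n_k$ unused offline trajectories and $\lceil8m_k/p\rceil+b_{hs}$ new queries at each $(h,s)$. An epoch draws at most two batches. Since $2\sum_{k\ge1} n_k\le n_0$, the offline data never run out.

The empirical model of a batch estimates $r_x$ and $P_x$ by sample averages. It estimates $v_x$ by the average of $(R_{2i-1}-R_{2i})^2/2$ over consecutive disjoint pairs of rewards in row $x$. Rows with fewer than two observations get fixed default values.

\noindent\textbf{Epoch-wise iteration.}
For $k=1,2,\ldots$, perform the following steps. At any stop, return an arbitrary member of $\widehat\Pi_k$.
\begin{enumerate}
\item \emph{Check.} If $\epsilon_k\le\epsilon$ or $|\widehat\Pi_k|=1$, make a \emph{success stop}.

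\item \emph{Pilot.} Draw a batch with allocation $0$, and let $\widehat N_x$ be its row counts. If some $\widehat N_x<4m_k$, make a \emph{coverage stop}. Otherwise evaluate \eqref{eq:u} and \eqref{eq:gamma} in its empirical model to get $\widehat\Gamma_x$, and define
\[
\Phi_k(Y,b)=\max_{\pi,\pi'\in\widehat\Pi_k}\ \sum_{x\in Y}\frac{\widehat\Gamma_x(\pi,\pi')}{\widehat N_x+b_xc_x}.
\]
If $\Phi_k(\U,0)>2\gamma_k$, make a \emph{limit stop}.

\item \emph{Design.} Choose an integer allocation $b^k$ of least size with $\Phi_k(\X\setminus\U,b^k)\le2\gamma_k$. One exists because $c_x>0$ outside $\U$.

\item \emph{Elimination.} Draw the \emph{main batch}, with allocation $b^k$, and let $\check V^\pi$ be the values in its empirical model. Set
\[
\widehat\Pi_{k+1}=\Bigl\{\pi\in\widehat\Pi_k:\ \check V^\pi\ge\max_{\pi'\in\widehat\Pi_k}\check V^{\pi'}-\epsilon_k/4\Bigr\}.
\]
\end{enumerate}

\section{Theoretical Guarantees}

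Define the logarithmic factors
\[
K=1+\log_2\frac H{\bar\epsilon},\qquad \beta(\eta)=\log\frac{34K^2XS\,|\Pi_\eta|^2}{\delta},\qquad L(\eta)=2^{20}K^2\beta(\eta).
\]
The next three theorems hold together on one event of probability at least $1-\delta$.

\noindent\textbf{Stopping and correctness.}

\begin{theorem}[Stopping and accuracy]\label{thm:stop}
The algorithm stops after finitely many queries, at an epoch $k\le K+1$, and returns an $\epsilon_k$-optimal policy. At a success stop, this policy is $\epsilon$-optimal. A coverage stop occurs only if $n_0d_x^\mu<36k^2m_k$ for some $x\in\U$.
\end{theorem}

The original algorithm also has a coverage stop. It asks each unsupported row for at least order $X\beta_k/\epsilon_k$ observations in a fold, and at least order $H^4S^2/\epsilon_k$ in total. Up to constants and logarithmic factors, our requirement is no stronger.

\begin{theorem}[Certification threshold]\label{thm:limit}
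At a limit stop in epoch $k$, we have $\epsilon_k\le\epsilon^{\lim}(n_0/L)$ for every $L\ge L(\epsilon_k)$.
\end{theorem}

Since $\log|\Pi_d|=HS\log A$, we may take $L=HS\operatorname{polylog}(H,S,A,1/\bar\epsilon,1/\delta)$, which is the original guarantee.

\noindent\textbf{Collaborator-query complexity.}

\begin{theorem}[Query complexity]\label{thm:queries}
Let $\eta_0=\frac12\sqrt{H\bar\epsilon}$. There is a universal constant $C$ such that, for every $L\ge L(\eta_0)$, the total number of queries satisfies
\[
N_q\le2^{16}K\beta(\eta_0)\,T_{\mathrm{LQ},n_0/L}+C\,\frac{H^5S^2A\,\beta(H)}{p\,\bar\epsilon}.
\]
\end{theorem}

The original bound is $\widetilde O(T_{\mathrm{LQ},n_0/L_\epsilon})+\operatorname{poly}(H,S,A,1/p)\,\widetilde O(1/\bar\epsilon)$. There, $L_\epsilon$ and the hidden leading factor are polylogarithmic in $H,S,A,1/\delta,H/\bar\epsilon$ and $|\Pi_{3\epsilon_{k_0}}|$, where $k_0=\lceil\sqrt{K_\star}\rceil$ and $K_\star=\lceil\log_2(6H/\bar\epsilon)\rceil+1$. To compare the bounds, note that $\bar\epsilon<24H2^{-K_\star}$. Also $2k_0<2\sqrt{K_\star}+2\le K_\star+3$, so $2k_0\le K_\star+2$. Hence
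\[
\eta_0^2<6H^22^{-K_\star}<36H^24^{-k_0}=(3\epsilon_{k_0})^2 .
\]
Thus $\Pi_{\eta_0}\subseteq\Pi_{3\epsilon_{k_0}}$, and Theorem~\ref{thm:queries} implies the original bound.

\section{Summary}

The lower bound of \citet{zhang} reduces to finitely many fixed-sample tests. With arms in place of state--time pairs and no offline data, the same proof gives Theorem~1 of \citet{dk}. The upper bound follows from a stagewise martingale, a perturbation bound and the triangle inequality. Like the original, our algorithm enumerates policies, so it does not address computational efficiency.

\begin{thebibliography}{99}\small

\bibitem[Agrawal et~al.(2023)]{agrawal}
S.~Agrawal, S.~Juneja, K.~Shanmugam, and A.~S. Suggala. Optimal best-arm identification in bandits with access to offline data. arXiv:2306.09048, 2023.

\bibitem[Al-Marjani et~al.(2023)]{amtk}
A.~Al-Marjani, A.~Tirinzoni, and E.~Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.

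\bibitem[Degenne and Koolen(2019)]{dk}
R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. In \emph{NeurIPS}, 2019.

\bibitem[Fiez et~al.(2019)]{fiez}
T.~Fiez, L.~Jain, K.~Jamieson, and L.~Ratliff. Sequential experimental design for transductive linear bandits. In \emph{NeurIPS}, 2019.

\bibitem[Freedman(1975)]{freedman}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Garivier and Kaufmann(2019)]{gk}
A.~Garivier and E.~Kaufmann. Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models. arXiv:1905.03495, 2019.

\bibitem[Komiyama et~al.(2022)]{kth}
J.~Komiyama, T.~Tsuchiya, and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. In \emph{NeurIPS}, 2022.

\bibitem[Lai and Robbins(1985)]{lr}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

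\bibitem[Lattimore and Szepesv\'ari(2020)]{ls}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Narang et~al.(2024)]{narang}
A.~Narang, A.~Wagenmaker, L.~Ratliff, and K.~Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.

\bibitem[Okamoto(1959)]{okamoto}
M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\bibitem[Poiani et~al.(2026)]{poiani}
R.~Poiani, M.~Bernasconi, and A.~Celli. Pure exploration with infinite answers. In \emph{AISTATS}, 2026. arXiv:2505.22473.

\bibitem[Wang et~al.(2026)]{wang}
K.~Wang, Z.~Zhou, J.~Li, J.~Lou, and J.~Li. The price of decoupling recommendation and exploration in hybrid policy identification. arXiv:2612.05912, 2026.

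\bibitem[Yin et~al.(2021)]{ybw}
M.~Yin, Y.~Bai, and Y.-X. Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. In \emph{AISTATS}, 2021. arXiv:2007.03760.

\bibitem[Zhang et~al.(2026)]{zhang}
K.~Zhang, H.~Niu, L.~Shi, D.~Li, G.~Qu, and Z.~Deng. Ask to learn: Query-based collaborative reinforcement learning. arXiv:2610.27606, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\Lambda=\log(1/\delta)$, and let $N_{hs}$ be the number of queries made at $(h,s)$.

\paragraph{Fixed caps.}
Fix $\bar\pi\in\Pi_\epsilon$ and an allocation $g$ with $|g|<\Ts$. Let $E=E(\bar\pi,g)$ be the event that the algorithm stops, returns $\bar\pi$, and has $N_{hs}\le g_{hs}\Lambda$ for all $(h,s)$. We claim that $\PP_\M(E)\to0$.

By the definition of $\Ts$, some $\Mt\in\mathcal A_\epsilon(\bar\pi)$ has $\mathcal I(g,\Mt)<1$. As in \citet{zhang}, we may take all its row divergences to be finite: mix each of its reward and transition laws with the corresponding law of $\M$, giving the latter weight $\theta>0$. The row divergences are then at most $2\log(1/\theta)$, and by convexity they do not increase. For small $\theta$, the gap of $\bar\pi$ still exceeds $\epsilon$ by continuity.

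Draw in advance an i.i.d.\ list of query responses for each $(h,s)$, and let the algorithm read each list in order. Then $E$ is determined by a sample of fixed size: the algorithm's random seed, the offline data, and the first $\lfloor g_{hs}\Lambda\rfloor$ entries of each list. Let $Z$ be the log-likelihood ratio of $\M$ to $\Mt$ on this sample. It is a sum of $HS+1$ i.i.d.\ sums, each with $O(\Lambda)$ terms, and the terms are integrable because the divergences are finite. Under $\M$, a trajectory contributes mean $\sum_xd_x^\mu\KL(\nu_x\Vert\widetilde\nu_x)$, and an entry of list $(h,s)$ contributes mean $\sum_ac_{hsa}\KL(\nu_{hsa}\Vert\widetilde\nu_{hsa})$. By the law of large numbers, $Z/\Lambda\to\mathcal I(g,\Mt)$ in probability. Since $\PP_{\Mt}(E)\le\delta$, any $\zeta$ with $\mathcal I(g,\Mt)<\zeta<1$ gives
\[
\PP_\M(E)\le\PP_\M(Z>\zeta\Lambda)+e^{\zeta\Lambda}\,\PP_{\Mt}(E)\le o(1)+\delta^{1-\zeta}\longrightarrow0 .
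\]

\paragraph{Rounding.}
Given $t<\Ts$, choose $\xi>0$ with $t+HS\xi<\Ts$. Let $\mathcal G$ be the set of allocations with entries in $\{0,\xi,2\xi,\ldots\}$ and size at most $t+HS\xi$. If $\tau_\delta\le t\Lambda$, then rounding each $N_{hs}/\Lambda$ up to a multiple of $\xi$ gives a member of $\mathcal G$. Therefore
\[
\PP_\M(\tau_\delta\le t\Lambda)\le\delta+\sum_{\bar\pi\in\Pi_\epsilon}\sum_{g\in\mathcal G}\PP_\M\bigl(E(\bar\pi,g)\bigr)\longrightarrow0,
\]
because the index sets are finite and do not depend on $\delta$. Hence $\liminf\E_\M[\tau_\delta]/\Lambda\ge t$ for every $t<\Ts$, including when $\Ts=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:stop}}\label{app:stop}

Within epoch $k$ we drop the subscript from $\ell,\beta,m,\gamma$. Their definitions give
\begin{equation}\label{eq:params}
m\ge16\ell,\qquad 2^{12}H^4S\ell/m\le\epsilon_k,\qquad X\epsilon_k/m\le\gamma .
\end{equation}
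Hats mark the empirical model of the pilot. Checks mark that of the main batch, whose row counts are $N_x$.

\paragraph{The martingale.}
Condition on everything drawn before a batch, and reveal the batch in \emph{stagewise order}. For $h=1,\ldots,H$, first reveal the rows of all its observations at stage $h$, offline and queried, and then reveal their outcomes one at a time. By the Markov property, an outcome in row $x$ has law $\nu_x$ given everything revealed before it.

Fix $\pi,\pi'\in\widehat\Pi_k$. Give each outcome $(R,S')$ in row $x$ of the main batch the increment
\[
\frac{\check d^\pi_x\,[R+V^\pi_{h+1}(S')-Q^\pi_x]-\check d^{\pi'}_x\,[R+V^{\pi'}_{h+1}(S')-Q^{\pi'}_x]}{N_x\vee m}.
\]
The count $N_x$ and the occupancies $\check d_x^\pi,\check d_x^{\pi'}$ are known before any outcome at stage $h$ is revealed. The increments are therefore martingale differences, bounded by $B=2H/m$. By \eqref{eq:var}, their conditional variances are $\check\Gamma_x/(N_x\vee m)^2$, where
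\[
\check\Gamma_x=\|\check d_x^\pi u_x^\pi-\check d_x^{\pi'}u_x^{\pi'}\|^2
\]
uses the true vectors $u$. Let $M$ be the sum of the increments and $W$ the sum of their conditional variances. For martingale differences bounded in absolute value by $B$, Freedman's inequality \citep[Theorem~1.6]{freedman} states that
\[
\PP(M\ge y,\ W\le w)\le\exp\Bigl(-\frac{y^2}{2(w+By)}\Bigr)\qquad(y,w>0).
\]
Take $y=\epsilon_k/4$ and $w=33\gamma$. Then $By\le\gamma$ by \eqref{eq:params}, so
\begin{equation}\label{eq:freedman}
\PP(M\ge\epsilon_k/4,\ W\le33\gamma)\le\exp\bigl(-\epsilon_k^2/(1088\gamma)\bigr)\le e^{-\beta}.
\end{equation}

\paragraph{The good event.}
We require that Lemma~\ref{lem:batch} hold for every batch drawn, and that the event in \eqref{eq:freedman} occur for no ordered pair of active policies. The probability of a violation in epoch $k$ is at most $(16XS+1)e^{-\ell}\le\delta/(2k^2)$. These bounds sum to less than $\delta$. We work on this good event from now on.

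\paragraph{Counts.}
The pilot count $\widehat N_x$ has mean $e_x=n_kd_x^\mu+\lceil8m/p\rceil c_x$. If $\widehat N_x<4m$, then $e_x<8m$ by Lemma~\ref{lem:batch}(a). In that case $x\in\U$ and $n_0d_x^\mu\le4k^2(n_k+1)d_x^\mu<36k^2m$. This proves the claim about coverage stops.

If there is no coverage stop, then $\widehat N_x$ and $e_x$ are within a factor of two for every $x$. So $3\widehat N_x\ge e_x+1\ge(n_k+1)d_x^\mu$. If a main batch is drawn, $N_x$ has mean $e_x+b^k_xc_x\ge2m$, and so is at least half its mean. Thus
\begin{equation}\label{eq:counts}
\widehat N_x\ge\frac{n_0d_x^\mu}{16k^2},\qquad N_x\ge\frac{\widehat N_x+b^k_xc_x}{4}\ge m .
\end{equation}

\paragraph{Variances.}
Still assuming no coverage stop, Lemma~\ref{lem:batch}(b) lets us apply Lemma~\ref{lem:perturb} to each batch, with $\alpha=2\sqrt{S\ell/m}$. For any pair of policies, it gives $|\widehat\Gamma_x^{1/2}-\Gamma_x^{1/2}|\le12H^2\alpha$ and $|\check\Gamma_x^{1/2}-\Gamma_x^{1/2}|\le2H^2\alpha$. If $G$ and $G'$ are any two of $\Gamma,\widehat\Gamma,\check\Gamma$, then \eqref{eq:params} yields $G_x\le2G'_x+2(14H^2\alpha)^2\le2G'_x+\epsilon_k$. Hence, for every $Y\subseteq\X$ and all weights $w_x\ge m$,
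\begin{equation}\label{eq:transfer}
\sum_{x\in Y}\frac{G_x}{w_x}\le2\sum_{x\in Y}\frac{G'_x}{w_x}+\gamma .
\end{equation}

\paragraph{Elimination.}
Suppose epoch $k$ reaches Step 4. Steps 2 and 3 ensure $\Phi_k(\X,b^k)\le4\gamma$. By \eqref{eq:counts} and \eqref{eq:transfer}, every active pair has
\[
W=\sum_x\frac{\check\Gamma_x}{N_x}\le2\sum_x\frac{\widehat\Gamma_x}{N_x}+\gamma\le8\,\Phi_k(\X,b^k)+\gamma\le33\gamma,
\]
and therefore $M<\epsilon_k/4$. Next, the sum of $\check d_x^\pi\check P_xV^\pi_{h+1}$ over the rows at stage $h$ equals the sum of $\check d_x^\pi Q_x^\pi$ over the rows at stage $h+1$. Telescoping gives
\[
\sum_x\check d_x^\pi\bigl(\check r_x+\check P_xV^\pi_{h+1}-Q_x^\pi\bigr)=\check V^\pi-V^\pi .
\]
Since every $N_x\ge m$, this says that $M=\check V^\pi-\check V^{\pi'}-D(\pi,\pi')$. Using both orders of each pair, all active value differences are estimated to within $\epsilon_k/4$. So if $\pi^\star$ is active, it survives, and every survivor has gap at most $\epsilon_k/2=\epsilon_{k+1}$. By induction from $\widehat\Pi_1=\Pi_H$,
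\begin{equation}\label{eq:invariant}
\pi^\star\in\widehat\Pi_k\subseteq\Pi_{\epsilon_k}\qquad\text{in every epoch reached.}
\end{equation}
This proves both accuracy claims. An epoch that passes Step 1 has $\epsilon_k>\epsilon$ and at least two active policies, so \eqref{eq:invariant} gives $\epsilon_k\ge\Delta_{\min}$. Every such epoch therefore satisfies
\begin{equation}\label{eq:range}
\epsilon_k\ge\bar\epsilon,\qquad k\le K,\qquad\beta_k\le\beta(\epsilon_k).
\end{equation}
Hence the algorithm stops by epoch $K+1$, and each epoch makes finitely many queries. \qed

\subsection{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:queries}}

We remain on the good event.

\begin{lemma}[Comparison with the benchmark]\label{lem:compare}
Suppose epoch $k$ draws a pilot and makes no coverage stop. Let $\eta\le\epsilon_k$, $L\ge L(\epsilon_k)$ and $Y\subseteq\X$, and let $g$ be an allocation. Then
\[
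F_\eta\bigl(Y,\ (n_0/L)d^\mu+gc\bigr)\le1\quad\Longrightarrow\quad\Phi_k\bigl(Y,\lceil2^{16}\beta_kg\rceil\bigr)\le2\gamma_k .
\]
\end{lemma}

\begin{proof}
Put $\omega=(n_0/L)d^\mu+gc$ and $w_x=\widehat N_x+\lceil2^{16}\beta_kg_x\rceil c_x$. By \eqref{eq:counts} and \eqref{eq:range}, $w_x\ge2^{16}\beta_k\omega_x$. Let $\bar\pi\in\Pi_\eta$ attain the minimum in $F_\eta(Y,\omega)$. By \eqref{eq:invariant}, every active $\pi$ has $0\le\eta-D(\pi,\bar\pi)\le2\epsilon_k$. The hypothesis thus gives
\[
\sum_{x\in Y}\frac{\Gamma_x(\pi,\bar\pi)}{w_x}\le\frac{2\epsilon_k^2}{2^{16}\beta_k}=\frac{\gamma_k}8 ,
\]
which is trivially true for $\pi=\bar\pi$ as well. By \eqref{eq:gamma}, $\Gamma_x(\pi,\pi')\le2\Gamma_x(\pi,\bar\pi)+2\Gamma_x(\pi',\bar\pi)$. So $\sum_{x\in Y}\Gamma_x(\pi,\pi')/w_x\le\gamma_k/2$ for every active pair, and \eqref{eq:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
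Suppose $\epsilon^{\lim}(n_0/L)<\epsilon_k$. Since $\epsilon_k\le H$, some $\eta<\epsilon_k$ has $F_\eta(\U,(n_0/L)d^\mu)\le1$. Lemma~\ref{lem:compare} with $Y=\U$ and $g=0$ then rules out a limit stop in epoch $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Consider an epoch that reaches Step 3. If $\epsilon_k\le\eta_0$, apply Lemma~\ref{lem:compare} with $Y=\X$, $\eta=\epsilon$ and any $g$ feasible for $T_{\mathrm{LQ},n_0/L}$. The allocation $\lceil2^{16}\beta_kg\rceil$ is then feasible in Step 3. Taking the infimum over $g$,
\[
|b^k|\le2^{16}\beta(\eta_0)\,T_{\mathrm{LQ},n_0/L}+HS .
\]
There are at most $K$ such epochs, which gives the leading term.

If $\epsilon_k>\eta_0$, we use $\|\widehat u^\pi_x\|\le H$ to get $\sum_x\widehat\Gamma_x(\pi,\pi')\le2H^2\sum_x(\widehat d_x^\pi+\widehat d_x^{\pi'})=4H^3$. The constant allocation $\lceil2H^3/(p\gamma_k)\rceil$ is therefore feasible, and
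\[
|b^k|\le\frac{2^{13}H^4S\,\beta(H)}{p\,\epsilon_k^2}+HS .
\]
Over these epochs, $\sum_k\epsilon_k^{-2}\le2\eta_0^{-2}=8/(H\bar\epsilon)$, so their cost fits in the second term of the theorem.

Finally, the uniform queries and the additive $HS$ terms amount in epoch $k$ to at most
\[
2HS\lceil8m_k/p\rceil+HS=O\Bigl(\frac{H^5S^2A\,\beta(H)}{p\,\epsilon_k}\Bigr),
\]
and $\sum_k\epsilon_k^{-1}\le2/\bar\epsilon$ by \eqref{eq:range}.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Concentration in one batch]\label{lem:batch}
Let $\ell>0$, $m\ge2$ and $\alpha=2\sqrt{S\ell/m}$. Consider a batch with fixed numbers of trajectories and of queries at each $(h,s)$. Let $N_x$ be its row counts and $(\widehat r,\widehat v,\widehat P)$ its empirical model. With probability at least $1-8XSe^{-\ell}$, every row satisfies the following.
\begin{enumerate}
\item[(a)] If $N_x\vee\E N_x\ge16\ell$, then $N_x$ and $\E N_x$ are within a factor of two.
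\item[(b)] If $N_x\ge m$, then
\begin{equation}\label{eq:accurate}
|\widehat r_x-r_x|\le\alpha,\qquad|\widehat v_x^{1/2}-v_x^{1/2}|\le\alpha,\qquad\|\widehat P_x^{1/2}-P_x^{1/2}\|\le\alpha,
\end{equation}
where square roots of vectors are taken coordinatewise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be a sum of independent $[0,1]$-valued variables with mean $z>0$. The Chernoff bound states that $\PP(Z\ge y)$ for $y\ge z$, and $\PP(Z\le y)$ for $0\le y\le z$, are at most $\exp(-[y\log(y/z)-y+z])$. Since $\log(y/z)\ge2(1-\sqrt{z/y})$, the bracket is at least $(\sqrt y-\sqrt z)^2$. Hence
\[
\PP\bigl(|\sqrt Z-\sqrt z|>\sqrt\ell\bigr)\le2e^{-\ell},
\]
which also holds for $z=0$. We apply this inequality $S+3\le4S$ times per row.

A trajectory visits $x$ at most once, so $N_x$ is a sum of independent indicators. This gives (a), because $(3/4)^2\ge1/2$ and $(5/4)^2\le2$.

By the stagewise order of Appendix~\ref{app:stop}, the outcomes in row $x$ are i.i.d.\ with law $\nu_x$ given $N_x$. Suppose $N_x\ge m$. The square roots of $\widehat r_x$ and of each $\widehat P_x(s')$ then have error at most $\sqrt{\ell/m}$. The estimate $\widehat v_x$ averages at least $m/3$ independent terms of mean $v_x$, so its square root has error at most $\sqrt{3\ell/m}$. Together with $|\widehat r_x-r_x|\le2|\widehat r_x^{1/2}-r_x^{1/2}|$, this gives (b).
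\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
If \eqref{eq:accurate} holds in every row, then for all $\pi\in\Pi_d$ and $x\in\X$,
\[
\|\widehat d_x^\pi u_x^\pi-d_x^\pi u_x^\pi\|\le H^2\alpha,\qquad\|\widehat d_x^\pi\widehat u_x^\pi-d_x^\pi u_x^\pi\|\le6H^2\alpha .
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the total variation distance between $\widehat P_x$ and $P_x$ is at most $\alpha$. Each stage thus adds at most $\alpha$ to the total variation error of the state distribution, and at most $H\alpha$ to the error of the value function. So $|\widehat d_x^\pi-d_x^\pi|\le H\alpha$ and $\|\widehat V_h^\pi-V_h^\pi\|_\infty\le H^2\alpha$. Since $\|u_x^\pi\|\le H$, the first claim follows.

Let $f=V^\pi_{h+1}-P_xV^\pi_{h+1}$, and let $\widehat f$ be its empirical counterpart. Then $\|f\|_\infty\le H$ and $\|\widehat f-f\|_\infty\le2H^2\alpha+H\alpha$. By \eqref{eq:u},
\[
\|\widehat u_x^\pi-u_x^\pi\|\le|\widehat v_x^{1/2}-v_x^{1/2}|+\|\widehat f-f\|_\infty+\|f\|_\infty\,\|\widehat P_x^{1/2}-P_x^{1/2}\|\le5H^2\alpha .
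\]
Since $\widehat d_x^\pi\le1$, adding the first claim gives the second.
\end{proof}

\end{document}
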